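# Sharp Worst-Case Settling Times of Heat-Equation Feedback for Robotic Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to deploy a robotic swarm is to choose its velocity field so that the density error obeys the heat equation. This design predicts a settling time independent of the target. However, it is valid only while the density is positive, and it does not keep the density positive. We determine how long deployment takes when empty regions are allowed.

On a bounded Lipschitz domain in $\mathbb R^n$, we define closed-loop trajectories that continue through such regions. They include the limits of a regularized law. On a cube, they also include all limits of $N$ independently initialized noisy robots using a reflected Gaussian density estimate, with bandwidth $h\to0$ and $Nh^{n+2}\to\infty$.

For a constant gain $\alpha$, every trajectory converges to its $C^1$ target $p^*$, even if the target has disconnected support. Let $0\le a\le1/2$, $b\ge2$ and $\eta=\max\{a,\varepsilon\}$. Over targets with $a\le p^*\le b$, the worst-case time to reach a small total variation error $\varepsilon$ is comparable to $\alpha^{-1}(\log(1/\varepsilon)+D)$. The term $D$ can be omitted for $n=1$, has order $\log(1/\eta)\log(b/\eta)$ for $n=2$, and equals $(b/\eta)^{1-2/n}$ for $n\ge3$. For $n\ge2$, gains bounded in $L^s$ can restore a target-independent settling time if and only if $s<n/(n-2)$.

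**Index Terms:** Free boundary problems, PDE control systems, settling time, swarm robotics.

## I. Introduction

Many tasks for a robotic swarm require it to gather on a few small sites of a large workspace. For such tasks, a designer needs to know how the deployment time depends on the desired distribution. We study this question for the mean-field feedback law of Zheng, Han and Lin [1].

Top-down designs describe the swarm by its density and derive individual commands from a partial differential equation (PDE). Controllability and stabilization results are available for targets with a positive lower bound [2], [3]. In [4], targets with disconnected support are stabilized by a different mechanism, in which robots switch between modes at density-dependent rates. For finite swarms, [5] proves long-time local stabilization under feedback of finitely many moments.

The law considered here originates with Eren and Açıkmeşe [6]. Each robot descends the gradient of the density error, at a speed inversely proportional to the density, so that the error formally solves the heat equation. In [1], the law is extended to noisy robots. Exponential convergence is proved there under the hypothesis that the density remains positive, together with local input-to-state stability with respect to the relative estimation error. Emerick, Chhatoi and Bamieh [7] prove convergence under conditions on the data that ensure positivity, and observe that large isolated spikes in the target can destroy it. For a uniform target and no noise, the law is the diffusion velocity method [8]. Its convergence to the heat equation is proved in [9] for smooth positive data and a resolvent kernel, including the particle level in dimension one. To our knowledge, the behavior of the feedback after positivity fails has not been studied.

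We ask what the swarm does when the heat equation calls for a negative density, and how long it then takes to arrive. The answer has three parts.

1. We define closed-loop trajectories with empty regions and prove that they exist. On a cube, for independent initial positions and a slowly shrinking bandwidth, they describe the large-population limit of the algorithm of [1].
2. For constant gains and arbitrary $C^1$ targets, we prove global convergence. We determine the worst-case settling time up to constants, jointly in the accuracy and in the lower and upper bounds of the target. For $n\ge2$, the prediction of the heat equation fails by an unbounded factor.
3. For $n\ge2$, we find the exact integrability exponent below which a spatially varying gain can remove this loss, and give an explicit such gain.

The loss has a simple cause. The heat equation fills a tall, narrow peak by drawing negative density from its surroundings. Robots cannot do this, so the peak acts as a small absorbing trap, whose intake is limited by its capacity. Small traps are classical for linear diffusion [10], and the free boundary equation that arises resembles the evolution dam problem [11]. Our estimates adapt Nash's smoothing argument [12], De Giorgi's level iteration and Moser's logarithmic test function [13]. The particle limit uses Oelschläger's kernel splitting and bandwidth regime [14], and an energy argument from $H$-convergence [15].

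Section II collects the analytic tools and Section III states the problem. Section IV contains the main results. Section V computes an exact limit in the plane, and Section VI concludes. The particle limit is proved in the Appendices.

## II. Preliminaries

### A. Notations and useful lemmas

Let $\omega\subset\mathbb R^n$ be a bounded connected Lipschitz domain, scaled so that $|\omega|=1$, and let $\Omega=\omega\times(0,T)$. We write $\|\cdot\|_q$ for the $L^q(\omega)$ norm, $f_E$ for the mean of $f$ over $E$, and $f_\pm=\max\{\pm f,0\}$. A *density* is a nonnegative function of integral one. The first positive Neumann eigenvalue of $-\Delta$ is $\lambda_1$. Unless stated otherwise, $c,C>0$ depend only on $\omega$.

For $\eta\in(0,1]$ and $b\ge1$, set

$$
\kappa(\eta)=\begin{cases}1,&n=1,\\ 1/\log(e/\eta),&n=2,\\ \eta^{1-2/n},&n\ge3,\end{cases}
\qquad
D(\eta,b)=\begin{cases}\log(e/\eta),&n=1,\\ \log(e/\eta)\log(eb/\eta),&n=2,\\ (b/\eta)^{1-2/n},&n\ge3,\end{cases}
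$$

and $\kappa(0)=0$. The function $\kappa$ is nondecreasing, and

$$\kappa(\lambda\eta)\ge c\,\lambda^{1-1/n}\kappa(\eta),\qquad 0<\lambda,\eta\le1. \tag{1}$$

We often use that the gradient of an $H^1$ function vanishes almost everywhere on each of its level sets.

**Lemma 1.** For $f\in H^1(\omega)$ and a measurable set $E\subset\omega$ with $|E|>0$:

- (i) $\|f\|_2^{2+4/n}\le C(\|\nabla f\|_2^2+\|f\|_1^2)\|f\|_1^{4/n}$.
- (ii) $|f(y)-f_\omega|\le C\int_\omega|\nabla f(x)|\,|x-y|^{1-n}dx$ for almost every $y$.
- (iii) $\kappa(|E|)\,|f_E-f_\omega|^2\le C\|\nabla f\|_2^2$. If $f=0$ on $E$, then also $\kappa(|E|)\|f\|_2^2\le C\|\nabla f\|_2^2$.

*Proof:* Part (i) is Nash's inequality combined with Poincaré's inequality. Part (ii) is the standard potential estimate, valid on John domains and hence on $\omega$ [16].

For (iii), use $|f_E-f_\omega|\le|E|^{-1/q}\|f-f_\omega\|_q$. Apply the Sobolev–Poincaré inequality with $q=\infty$ if $n=1$, and with $q=2n/(n-2)$ if $n\ge3$. If $n=2$, then (ii) and [17, Lemma 7.12] give $\|f-f_\omega\|_q\le C\sqrt q\,\|\nabla f\|_2$ for $q\ge2$, and we take $q=2\log(e/|E|)$. The last assertion follows from $\|f\|_2^2\le f_\omega^2+C\|\nabla f\|_2^2$. ∎

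### B. Continuity equations

We say that $u\in L^2(0,T;H^1(\omega))$ *has flux* $J\in L^2(\Omega;\mathbb R^n)$ if

$$\frac d{dt}\int_\omega u\phi=\int_\omega J\cdot\nabla\phi\qquad\text{for all }\phi\in H^1(\omega).$$

This is the weak form of $\partial_tu+\nabla\cdot J=0$ with a reflecting boundary. The following standard fact is obtained by mollifying in time.

**Lemma 2** (Chain rule). If $u$ has flux $J$, then $u\in C([0,T];L^2)$. Let $\xi$ be Lipschitz on $\omega$, and let $H\in C^1(\mathbb R)$ have a Lipschitz, piecewise $C^1$ derivative. Then $\int_\omega\xi H(u)$ is absolutely continuous in time, and

$$\frac d{dt}\int_\omega\xi H(u)=\int_\omega J\cdot\nabla\big(\xi H'(u)\big).$$

## III. Problem formulation

Throughout, the target $p^*\in C^1(\bar\omega)$ and the initial state $p_0\in L^2(\omega)$ are densities, and both may vanish. The robots obey

$$dX_i=v(X_i,t)\,dt+\sqrt{2\sigma}\,dB_i,\qquad i=1,\dots,N, \tag{2}$$

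with reflection at $\partial\omega$, independent Wiener processes $B_i$, and a constant $\sigma>0$. The mean-field density $p$ has flux $J=vp-\sigma\nabla p$. Given a density estimate $\hat p>0$ and a gain $\alpha(x,t)>0$, the law of [1] is

$$v=-\frac{\alpha\nabla(\hat p-p^*)-\sigma\nabla\hat p}{\hat p}. \tag{3}$$

Write $\Phi=p-p^*$. If $\hat p=p>0$, then $J=-\alpha\nabla\Phi$, so

$$\partial_t\Phi=\nabla\cdot(\alpha\nabla\Phi) \tag{4}$$

with a reflecting boundary. For $\alpha\ge\alpha_0>0$, the $L^1$-to-$L^2$ smoothing of (4) gives $\|\Phi(t)\|_1\le Ce^{-\alpha_0\lambda_1t}$, whatever the target.

However, (4) does not preserve $p\ge0$. For a constant gain, it prescribes $\partial_tp=-\alpha\Delta p^*$ in an empty region, and this can be negative. We therefore impose the designed flux only where there are robots.

**Definition 1** (Trajectory). Let $\alpha$ be measurable and bounded between positive constants on $\Omega$. A *trajectory* on $[0,T]$ is a density-valued $p\in L^2(0,T;H^1)$ with $p(0)=p_0$ that has a flux $J$ satisfying, for some $\Lambda<\infty$,

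$$J=-\alpha\nabla\Phi\ \text{ a.e. on }\{p>0\},\qquad |J|\le\Lambda|\nabla p^*|\ \text{ a.e. on }\{p=0\}. \tag{5}$$

When no interval is named, this is required for every $T$. We call $\{p=0\}$ the *vacuum*.

**Remark 1.** The flux need not vanish in the vacuum, because a vanishing density can cross a slope of $p^*$ at a diverging speed. Definition 1 does not prescribe this flux, and we do not claim uniqueness. All our upper and lower estimates hold for every trajectory, with constants independent of $\Lambda$.

We allow the gain to use feedback as well.

**Definition 2** (Gain law). A *gain law* is a continuous map $(t,q)\mapsto\alpha[t,q]\in C(\bar\omega)$, defined for $t\ge0$ and nonnegative $q\in L^2(\omega)$. For each $T$, its values for $t\le T$ must lie in a compact set of strictly positive functions. We use $\alpha[t,\hat p(t)]$ in (3) and $\alpha[t,p(t)]$ in (5).

Every positive continuous function on $\bar\omega\times[0,\infty)$ is a gain law. We measure the error by the fraction of misplaced robots,

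$$m(t)=\tfrac12\|\Phi(t)\|_1=\int_\omega\Phi_+=\int_\omega\Phi_-\le1 .$$

**Problem 1.** For a constant gain $\alpha$, let $\mathcal T(\varepsilon,a,b)$ be the least time after which $m\le\varepsilon$ for all targets with $a\le p^*\le b$, all initial densities and all trajectories. Determine $\mathcal T$, and decide whether a variable gain can make the settling time independent of the target.

## IV. Main results

### A. Existence and consistency

The simplest way to keep the denominator in (3) positive is to take $\hat p=p+\delta$. We first show that this leads to trajectories, and that trajectories extend the positive solutions considered in [1].

**Theorem 1** (**Existence and consistency**).

(a) Fix a gain law and $T$. For each $\delta>0$, the mean-field closed loop with $\hat p=p+\delta$ has a density-valued weak solution $p_\delta$. Along a sequence $\delta\to0$, these converge in $L^2(\Omega)$ to a trajectory with flux

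$$J=-\alpha(\nabla p-\chi\nabla p^*),\qquad 0\le\chi\le1,\qquad \chi=1\text{ on }\{p>0\}. \tag{6}$$

(b) Let $p$ be a trajectory, and let $\bar\Phi$ solve (4) with the same gain and initial error. If $p^*+\bar\Phi$ has a positive lower bound on $\Omega$, then $\Phi=\bar\Phi$ on $\Omega$.

*Proof:* Constants in this proof may depend on the data, but not on $\delta$.

(a) With $\theta=p_+/(p_++\delta)$, the closed-loop flux is

$$J_\delta=-[\alpha\theta+\sigma(1-\theta)]\nabla p+\alpha\theta\nabla p^*.$$

Given $q\in L^2(\Omega)$, evaluate $\theta$ at $q$ and the gain at $q_++\delta$. The resulting linear problem is uniformly parabolic and has a unique weak solution [18, Ch. VI]. This solution is bounded in $L^2(0,T;H^1)$, and its flux in $L^2(\Omega)$, independently of $q$ and $\delta$.

By the Aubin–Lions lemma, the solution map has relatively compact range in $L^2(\Omega)$. It is continuous, because the coefficients converge boundedly and almost everywhere along subsequences, and the linear problem has only one solution. Schauder's theorem gives a fixed point $p_\delta$. Its flux is $-\sigma\nabla p_\delta$ on $\{p_\delta<0\}$, so Lemma 2 with $H(z)=z_-^2$ gives $p_\delta\ge0$. Mass is conserved.

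Along a subsequence, $p_\delta\to p$ in $L^2(\Omega)$ and almost everywhere, $\nabla p_\delta\rightharpoonup\nabla p$, $\theta\rightharpoonup\chi$, and the gains converge boundedly almost everywhere. Since $\theta\to1$ on $\{p>0\}$, we have $\chi=1$ there. Moreover,

$$J_\delta=-\alpha\nabla p_\delta+\alpha\theta\nabla p^*+(\alpha-\sigma)\nabla\big[\delta\log(1+p_\delta/\delta)\big].$$

The function in brackets lies between $0$ and $\sqrt{\delta p_\delta}$, and its gradient is bounded in $L^2(\Omega)$. Hence the last term tends weakly to zero. This proves (6), which implies (5).

(b) The field $F=J+\alpha\nabla\Phi$ is bounded and vanishes outside the vacuum. For $w=\Phi-\bar\Phi$,

$$\frac12\frac d{dt}\|w\|_2^2=-\int_\omega\alpha|\nabla w|^2+\int_\omega F\cdot\nabla w\le C|\{p(t)=0\}|\le C\|w\|_2^2,$$

because $|w|=p^*+\bar\Phi$ is bounded below on the vacuum. Gronwall's inequality gives $w=0$. ∎

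By restarting part (a), any trajectory of a gain law can be continued for all time.

We next consider the finite swarm on the cube $\omega=(0,1)^n$, with the Gaussian estimator corrected at the boundary by reflection. Let $G=\{\pm1\}^n$ act coordinatewise on $\mathbb T=(\mathbb R/2\mathbb Z)^n$, and let $K_h$ be the periodized Gaussian of covariance $h^2I$. Set

$$\mu_N=\frac1N\sum_{i=1}^N\sum_{g\in G}\delta_{gX_i},\qquad \hat p=K_h*\mu_N. \tag{7}$$

The restriction of $\hat p$ to $\omega$ is a positive density.

**Theorem 2** (**Finite swarms**). Let $\omega=(0,1)^n$, and fix $p^*$, $p_0$, $\sigma>0$, $T$ and a gain law. Let the robots follow (2), (3) and (7), from independent initial positions with density $p_0$. Suppose that $h\to0$ and $Nh^{n+2}\to\infty$. Then the distance in $C([0,T];L^2(\omega))$ from $\hat p$ to the set of trajectories tends to zero in probability.

*Proof:* See the Appendices. ∎

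On the cube, every bound on $m(t)$ below therefore holds for $\frac12\|\hat p(t)-p^*\|_1$ under any gain law covered by that bound, up to an error tending to zero in probability. The target and the time are fixed in this limit.

### B. Global convergence

The upper bound uses only levels of $\Phi$ above $-\min p^*$. The density is positive at these levels, so the flux in the vacuum never enters.

**Theorem 3** (**Global convergence**). Let $0\le a\le p^*\le b$ and $\alpha\ge\alpha_0>0$. Along every trajectory, $m$ is nonincreasing and the following statements hold.

(a) For $0<\varepsilon\le1$, we have $m(t)\le\varepsilon$ whenever $\alpha_0t\ge CD(\varepsilon,b)$.

(b) If $a>0$, there is $t_*\le CD(a,b)/\alpha_0$ such that, for all $t\ge t_*$,

$$p(t)\ge p^*-a/2>0,\qquad \|\Phi(t)\|_2\le Ca\,e^{-\alpha_0\lambda_1(t-t_*)}.$$

*Proof:* Rescale time so that $\alpha_0=1$. By (5), $J=-\alpha\nabla\Phi$ on $\{\Phi>-a\}$.

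*Step 1: smoothing of the surplus.* Apply Lemma 2 with $H(0)=0$ and $H'(z)=\min\{z_+/\tau,1\}$, and let $\tau\downarrow0$. This shows that $m$ is nonincreasing. For $V=\|\Phi_+\|_2^2$, the same lemma gives

$$\dot V=-2\int_\omega\alpha|\nabla\Phi_+|^2 . \tag{8}$$

Suppose that $m(t')\le\mu$, where $0<\mu\le1$. By Lemma 1(i), $y=V/\mu^2$ satisfies $\dot y\le2-cy^{1+2/n}$ after $t'$. Whatever the value of $y(t')$, it follows that

$$V(t)\le C\mu^2\qquad\text{for }t\ge t'+1. \tag{9}$$

*Step 2: halving the error.* Since $\Phi_-\le p^*\le b$, the function $\Phi_+$ vanishes on a set of measure at least $m/b$. If $m(t)>\mu/2$ at some $t\ge t'+1$, then (8), (9) and Lemma 1(iii) give

$$\frac{\mu^2}4<V(t)\le C\mu^2\exp\Big(-c\,\kappa\big(\tfrac{\mu}{2b}\big)(t-t'-1)\Big).$$

Thus $m$ drops from $\mu$ to $\mu/2$ within time $C/\kappa(\mu/(2b))$. Summing over the values $\mu=2^{-j}>\varepsilon$, $j\ge0$, proves (a).

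*Step 3: removal of the vacuum.* Let $a>0$. By (a) and (9), there is $t_0\le CD(a,b)$ after which $m\le a/8$ and $V\le Ca^2$. For $k\ge0$, put

$$l_k=\frac a2-\frac a{2^{k+2}},\qquad \tau_k=l_{k+1}-l_k,\qquad g_k(z)=\min\{(-z-l_k)_+,\tau_k\}.$$

Define $H_k(z)=\tau_k^{-1}\int_z^\infty g_k$, $w_k=g_k(\Phi)$ and $Y_k=\int_\omega H_k(\Phi)$. Then

$$(-z-l_{k+1})_+\le H_k(z)\le(-z-l_k)_+ . \tag{10}$$

The gradient of $w_k$ is supported in $\{\Phi>-a\}$, so Lemma 2 gives $\dot Y_k\le-\tau_k^{-1}\|\nabla w_k\|_2^2$.

For $t\ge t_0$, we have $|\{w_k>0\}|\le m/l_0\le1/2$, and hence $(w_k)_\omega\le\tau_k/2$. By (10), we also have $|\{w_k=\tau_k\}|\ge Y_{k+1}/b$. Lemma 1(iii) therefore yields

$$\dot Y_k\le-c_1\tau_k\,\kappa(Y_{k+1}/b), \tag{11}$$

with $c_1$ depending only on $\omega$. Set

$$y_k=4^{-nk}a,\qquad t_{k+1}=t_k+\frac{2y_k}{c_1\tau_k\,\kappa(y_{k+1}/b)} .$$

We claim that $Y_k(t_k)\le y_k$. This holds for $k=0$ because $Y_0\le m$. Suppose it holds for $k$ but fails for $k+1$. Since $Y_{k+1}$ is nonincreasing, it exceeds $y_{k+1}$ throughout $[t_k,t_{k+1}]$. Then (11) gives $Y_k(t_{k+1})\le-y_k<0$, a contradiction.

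By (1),

$$t_{k+1}-t_k\le C\,\frac{2^k\,4^{-nk}\,4^{(n-1)k}}{\kappa(a/b)}=\frac{C\,2^{-k}}{\kappa(a/b)} .$$

So $t_*=\lim_k t_k\le CD(a,b)$. For $t\ge t_*$, (10) gives $\int_\omega(-\Phi-a/2)_+\le y_k$ for all $k$, that is, $\Phi\ge-a/2$. From then on (4) holds, and $\|\Phi(t_*)\|_2^2\le V(t_*)+a^2/4\le Ca^2$. Poincaré's inequality completes the proof. ∎

**Remark 2.** Part (a) requires no positive lower bound on the target, and its constant involves no derivative of the target. In particular, the swarm assigns the correct mass to each component of a disconnected support.

### C. Sharp settling time

We now show that the dependence on $a$ and $b$ cannot be improved. Balls $B_r$ below have a common center $x_0\in\omega$.

**Lemma 3** (Intake of an isolated peak). Let $p^*\ge a\ge0$ and $\bar B_{2\rho}\subset\omega$. Suppose that $p^*=a$ on $B_{2\rho}\setminus B_\rho$, and that $\Phi(0)\ge\mu>0$ outside $B_\rho$. Let $\zeta$ be Lipschitz, with $0\le\zeta\le1$, $\zeta=0$ on $B_{2\rho}$, and $Z=\int_\omega\zeta^2>0$. Then every trajectory satisfies

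$$m(t)\ge Z\Big[(a+\mu)\exp\Big(-\frac1Z\int_0^t\!\!\int_\omega\alpha|\nabla\zeta|^2\Big)-a\Big]. \tag{12}$$

*Proof:* We first show that $\Phi\ge-a$ outside $B_{2\rho}$. Let $\xi\ge0$ be a Lipschitz cutoff equal to $0$ on $B_\rho$ and to $1$ outside $B_{2\rho}$. For $0<\tau\le\mu$, let $H$ vanish on $[\tau-a,\infty)$ and satisfy

$$H'(z)=-\min\{(\tau-a-z)_+/\tau,\,1\}.$$

Then $H(z)\ge(z+a)_-$ and $\xi H(\Phi(0))=0$. In Lemma 2, the term containing $H''$ is nonpositive, because it is supported in $\{\Phi>-a\}$. On the annulus $B_{2\rho}\setminus B_\rho$ we have $\Phi+a=p$, and (5) gives $J=0$ where $p=0$. Hence

$$\int_\omega\xi\,(\Phi(t)+a)_-\le\int_0^t\!\!\int_{\{0<p<\tau\}}|J|\,|\nabla\xi|\longrightarrow0\qquad(\tau\downarrow0).$$

Thus $u=\Phi+a\ge0$ outside $B_{2\rho}$. At a vacuum point of this region, $p^*$ attains its minimum $a$, so $\nabla p^*=0$. By (5), $J=-\alpha\nabla u$ almost everywhere in the region, including its vacuum.

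Apply Lemma 2 with $H(z)=\log(z+a+\tau)$, continued affinely below $-a$. With $w=\log(u+\tau)$,

$$\frac d{dt}\int_\omega\zeta^2w=\int_\omega\alpha\big(\zeta^2|\nabla w|^2-2\zeta\nabla\zeta\cdot\nabla w\big)\ge-\int_\omega\alpha|\nabla\zeta|^2 .$$

Jensen's inequality for the probability measure $\zeta^2dx/Z$ gives

$$\frac1Z\int_\omega\zeta^2(u(t)+\tau)\ge(a+\mu)\exp\Big(-\frac1Z\int_0^t\!\!\int_\omega\alpha|\nabla\zeta|^2\Big).$$

Let $\tau\downarrow0$ and use $\int_\omega\zeta^2u\le m+Za$. ∎

For $2\rho<R$ with $\bar B_R\subset\omega$, we will use the logarithmic cutoff

$$\zeta(x)=\min\Big\{1,\frac{\big(\log(|x-x_0|/(2\rho))\big)_+}{\log(R/(2\rho))}\Big\},\qquad \int_\omega|\nabla\zeta|^n=|\mathbb S^{n-1}|\Big(\log\frac R{2\rho}\Big)^{1-n}. \tag{13}$$

**Theorem 4** (**Sharp settling time**). There is $\varepsilon_0>0$, depending only on $\omega$, with the following property. Let $0\le a\le1/2$, $b\ge2$, $0<\varepsilon\le\varepsilon_0$ and $\eta=\max\{a,\varepsilon\}$.

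(a) If $n\ge2$, there are a smooth target with $a\le p^*\le b$ and a smooth, strictly positive $p_0$ such that, for every gain $\alpha\le\alpha_1$, every trajectory satisfies $m(t)>\varepsilon$ as long as $\alpha_1t<cD(\eta,b)$.

(b) For every $n\ge1$ and every constant gain $\alpha$,

$$c\Big[\log\frac1\varepsilon+D(\eta,b)\Big]\le\alpha\,\mathcal T(\varepsilon,a,b)\le C\Big[\log\frac1\varepsilon+D(\eta,b)\Big].$$

*Proof:* (a) Fix a ball $\bar B_R\subset\omega$ with $|B_R|\le1/4$, and a density $q_0\in C_c^\infty(\omega\setminus\bar B_R)$ with $q_0\le3/2$. Fix also a nonzero smooth function $0\le\psi\le1$ with compact support in the open unit ball.

Let $\mu_0\le1/2$ be a small constant depending on these choices, and take $\varepsilon_0\le\mu_0^2/16$. Put

$$\mu=\mu_0\sqrt\eta\quad(n=2),\qquad \mu=\mu_0a+4\varepsilon\quad(n\ge3).$$

In both cases $4\varepsilon\le\mu\le\mu_0$. Let $q(x)=\frac b2\psi((x-x_0)/\rho)$, where $\rho^n=2\mu/(b\int\psi)$, so that $\int q=\mu$. For small $\mu_0$ we have $4\rho\le R$. If $n=2$, we also have $\log(R/(2\rho))\ge\frac14\log(eb/\eta)$. Define

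$$p^*=a+q+(1-a-\mu)q_0,\qquad p_0=p^*-q+\mu .$$

These are smooth densities with $a\le p^*\le b$ and $p_0\ge\mu$, and Lemma 3 applies to them.

For $n=2$, use the cutoff (13). For $n\ge3$, let $\zeta$ rise linearly from $0$ to $1$ between the radii $2\rho$ and $4\rho$. In both cases $Z\ge3/4$ and $\int_\omega|\nabla\zeta|^2\le C\kappa(\eta/b)$. If $m(t)\le\varepsilon$, then (12) implies

$$C\alpha_1t\,\kappa(\eta/b)\ge\log\frac{a+\mu}{a+2\varepsilon}\ge\log\Big(1+\frac\mu{6\eta}\Big).$$

The right side is at least $c\log(e/\eta)$ for $n=2$, and at least $c$ for $n\ge3$. This proves (a).

(b) The upper bound follows from Theorem 3(a) if $\varepsilon\ge a$, and from Theorem 3(b) otherwise.

For the lower bound, take $p^*=1$ and $p_0=1+\varphi$, where $\varphi$ is a Neumann eigenfunction for $\lambda_1$ with $\|\varphi\|_\infty=1/2$. Theorem 1(b) gives $m(t)=m(0)e^{-\alpha\lambda_1t}$. Hence $\alpha\mathcal T\ge c\log(1/\varepsilon)$ once $\varepsilon_0\le m(0)^2$. This suffices for $n=1$. For $n\ge2$, combine it with (a). ∎

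**Remark 3.** For $n\ge2$ and a constant gain, a single smooth target can fail to have an exponential rate common to all initial densities. Take $p^*=\sum_kq_k$, with bumps $q_k$ supported in shrinking balls whose doubles are disjoint and compactly contained in $\omega$. Let the amplitudes decay fast enough for $p^*$ to be smooth. Starting from $p_0=p^*-q_k+\int q_k$, Lemma 3 gives $m(t)\ge c_ke^{-\gamma_kt}$ with $c_k>0$ and $\gamma_k\to0$.

**Remark 4.** These results do not conflict with the robustness theorem of [1], which concerns the relative error $\hat p/p-1$. For $\hat p=p+\delta$, the absolute error is small, but the relative error $\delta/p$ need not be small near the vacuum.

### D. Gain design for a target-independent settling time

Theorem 4(a) shows that no uniformly bounded gain removes the slowdown. We therefore limit the gain in $L^s$, which allows it to be large near the remaining deficit. Let $s_*=n/(n-2)$ for $n\ge3$, and $s_*=\infty$ for $n=2$.

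**Theorem 5** (**Critical gain exponent**). Let $n\ge2$ and $1\le s\le\infty$.

(a) Let $s<s_*$, choose $\beta\in(n-2,n/s)$, and let $0<\varepsilon\le1$. Then

$$\alpha[q](x)=1+\frac1{\max\{\varepsilon,\|(p^*-q)_+\|_1\}}\int_\omega\frac{(p^*-q)_+(y)}{|x-y|^\beta}\,dy \tag{14}$$

is a gain law, and all its trajectories satisfy

$$\|\alpha(t)\|_s\le C,\qquad m(t)\le\max\{\varepsilon,Ce^{-ct}\}.$$

Here $c$ and $C$ depend only on $\omega$, $s$ and $\beta$.

(b) Let $s\ge s_*$. For all $M,T>0$, there is a smooth target $p^*\ge1/2$ such that every trajectory with $p_0=1$ and $\sup_t\|\alpha(t)\|_s\le M$ has $m(T)\ge1/4$.

*Proof:* (a) The normalized deficit in (14) is bounded by $\|p^*\|_\infty/\varepsilon$, and depends continuously on $q$ in $L^2$. Since $\beta<n$, its potentials form a bounded equicontinuous family. Hence (14) is a gain law. The normalized deficit has mass at most one and $\beta s<n$, so Minkowski's inequality gives $\|\alpha\|_s\le C$.

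Consider a time at which $m>\varepsilon$. For almost every $y$ with $\Phi(y)<0$, apply Lemma 1(ii) to $\Phi_+$, whose mean is $m$. The Cauchy–Schwarz inequality gives

$$m^2\le C\int_\omega\frac{|\nabla\Phi_+(x)|^2}{|x-y|^\beta}\,dx\ \int_\omega|x-y|^{\beta+2-2n}\,dx .$$

The last integral is bounded because $\beta>n-2$. Averaging over $y$ with the density $\Phi_-/m$ yields $m^2\le C\int_\omega\alpha|\nabla\Phi_+|^2$. Therefore

$$V\le m^2+C\|\nabla\Phi_+\|_2^2\le C\int_\omega\alpha|\nabla\Phi_+|^2 .$$

By (8), $\dot V\le-cV$ as long as $m>\varepsilon$. The claim follows because $m$ is nonincreasing, $m^2\le V$, and $V(1)\le C$ by (9).

(b) Take $p^*=\frac12+q$, where $q\in C_c^\infty(B_\rho)$ is nonnegative with mass $1/2$. Use Lemma 3 with $a=\mu=1/2$ and the cutoff (13), where $|B_R|\le1/4$. Hölder's inequality gives

$$\int_\omega\alpha|\nabla\zeta|^2\le\|\alpha\|_{s_*}\|\nabla\zeta\|_n^2\le CM\Big(\log\frac R{2\rho}\Big)^{-2(n-1)/n}.$$

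This tends to zero with $\rho$. Hence $m(T)\ge3/8-o(1)$, uniformly over the admissible gains and trajectories. ∎

**Remark 5.** The gain (14) costs one additional convolution of the estimated deficit. It fits the architecture of [1], in which the velocity field is computed centrally. Its supremum is finite for each target and each $\varepsilon$, but is not bounded uniformly in them.

## V. Case study

We examine a planar swarm that starts from the uniform density and must gather at one small site. Here the limiting error curve can be computed exactly, and it does not depend on the shape of the site.

**Theorem 6** (**Planar gathering**). Let $n=2$, let $\alpha$ be constant, and let $p_0=1$. Let $p^*(x)=\rho^{-2}\psi((x-x_0)/\rho)$, where $x_0\in\omega$ and $\psi$ is a $C^1$ density with compact support in the open unit disc. For each $t>0$, uniformly over trajectories,

$$\lim_{\rho\to0}m\big(t\log(1/\rho)\big)=e^{-2\pi\alpha t}.$$

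*Proof:* Apply Lemma 3 with $a=0$, $\mu=1$ and the cutoff (13), for which $Z\ge1-\pi R^2$. Letting $\rho\to0$ and then $R\to0$ gives the lower bound. In particular, for small $\rho$ we have $m\ge c$ on $[0,t\log(1/\rho)]$. Constants may now depend on $\alpha t$, $\psi$, $x_0$ and a fixed $R$.

On this time interval, $f=\Phi_+$ vanishes on $\{\Phi<0\}$, a subset of $B_\rho$ of measure at least $c\rho^2$. Let $\bar f(r)$ be the mean of $f$ on $\partial B_r$. Lemma 1(iii) and the trace inequality on the unit disc give, after rescaling, $|\bar f(\rho)|\le C\|\nabla f\|_2$. The trace and Poincaré inequalities also give $\|f-\bar f(R)\|_2\le C\|\nabla f\|_2$. Finally, integration along rays gives

$$|\bar f(R)-\bar f(\rho)|\le\frac1{2\pi}\int_{B_R\setminus B_\rho}\frac{|\nabla f|}{|x-x_0|}\le\Big(\frac{\log(R/\rho)}{2\pi}\Big)^{1/2}\|\nabla f\|_2 .$$

Together, these estimates imply

$$V\le(1+o(1))\,\frac{\log(1/\rho)}{2\pi}\,\|\nabla\Phi_+\|_2^2 .$$

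The upper bound follows from (8), $V(0)\le1$ and $m\le V^{1/2}$. ∎

For the same data, the heat equation (4) predicts the limit $0$ for every $t>0$. On the unit square, Theorem 2 shows that the robots follow the curve $e^{-2\pi\alpha t}$ instead, when first $N\to\infty$ and then $\rho\to0$.

## VI. Conclusions

This paper analyzed heat-equation feedback after the loss of positivity. The closed loop still converges to every $C^1$ target when the gain has a positive lower bound. In dimension two and higher, its speed is limited by the capacity of the peaks that remain to be filled. We determined the worst-case settling time for constant gains up to constants, and found the critical exponent for removing the slowdown by gain design. On a cube, these conclusions carry over to the large-population limit of the kernel-based algorithm. We leave open whether that limit always has the flux (6) in the vacuum, how fast it is approached in $N$, and its extension to other domains.

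## Appendices

### A. An operator bound for the density estimator

Identify functions on the cube with their $G$-invariant extensions to $\mathbb T$. On the mirror hyperplanes $\{x_j\in\mathbb Z\}$, set the normal component of $\nabla p^*$ to zero. In the Appendices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb T)$, and $h\le1$.

Let $S=K_{h/\sqrt2}$, so that $S*S=K_h$. For any configuration of robots, put

$$r=S*\mu_N,\qquad \nu=\mu_N/\hat p .$$

Then $r>0$ and $\hat p=S*r$. Define $A:L^2(\mathbb T)\to L^2(\nu)$ by $Af=S*f$. Its adjoint is $A^*f=S*(f\nu)$. Let $P=A^*A$. These operators act componentwise on vector fields.

**Lemma 4.** The following statements hold uniformly in $N$ and in the configuration.

- (i) $0\le P\le I$ and $Pr=r$.
- (ii) $\nu(\mathbb T)\le C$. As $h\to0$, $\phi A-A\phi\to0$ in operator norm, uniformly for $\phi$ in a compact subset of $C(\mathbb T)$.
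- (iii) $A\nabla p^*-\nabla p^*\to0$ in $L^2(\nu)$ as $h\to0$.

*Proof:* (i) We have $Pr=S*(\hat p\nu)=r$. The bound is a Schur test with weight $r$. By the Cauchy–Schwarz inequality, $(S*f)^2\le\hat p\cdot S*(f^2/r)$. Hence

$$\int(Af)^2d\nu\le\int S*(f^2/r)\,d\mu_N=\|f\|^2 .$$

(ii) If $E$ has diameter at most $h$, then $\hat p\ge ch^{-n}\mu_N(E)$ on $E$. Thus

$$\nu(E)\le Ch^n, \tag{15}$$

and covering $\mathbb T$ gives $\nu(\mathbb T)\le C$. Let $\varpi$ be a bounded nondecreasing modulus of continuity common to the functions $\phi$. Jensen's inequality gives

$$|(\phi A-A\phi)f(x)|^2\le\int S(x-y)\,\varpi(|x-y|)^2f(y)^2\,dy .$$

Integrate against $\nu$, and use (15) on shells of width $h$ around $y$. The squared operator norm is then at most $C\sum_{j\ge1}j^ne^{-cj^2}\varpi(jh)^2$, which tends to zero.

(iii) The difference is bounded. For each $\tau>0$, it tends to zero uniformly outside the $\tau$-neighborhood of the mirror hyperplanes. By (15), this neighborhood has $\nu$-measure at most $C\tau$ when $h\le\tau$. ∎

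### B. Proof of Theorem 2

Constants may now depend on all the fixed data. We solve (2) on $\mathbb T$. For fixed $N$ and $h$, the drift is bounded and measurable, so Girsanov's theorem gives a weak solution that is unique in law. Since $v(gx)=gv(x)$, folding $\mathbb T$ onto the cube produces the reflected system and leaves $\mu_N$ unchanged.

*Step 1: energy estimate.* Write $\alpha_N=\alpha[t,\hat p]$, and define

$$Q=A^*\alpha_NA,\qquad L=\sigma(I-P)+Q .$$

Lemma 4(i) gives $cI\le L\le CI$. By Itô's formula, $dr=-\nabla\cdot J_N\,dt+dM$, where

$$J_N=S*(v\mu_N)-\sigma\nabla r=-L\nabla r+A^*(\alpha_N\nabla p^*). \tag{16}$$

Here $M$ is an $L^2(\mathbb T)$-valued martingale with $M(0)=0$. The trace of its quadratic variation grows at a rate of at most

$$\frac{C\|\nabla S\|^2}N\le\frac C{Nh^{n+2}}=:\delta_N\longrightarrow0 .$$

For smooth $\phi$, Itô's formula also gives

$$d\|\phi r\|^2=2\langle J_N,\nabla(\phi^2r)\rangle\,dt+2\langle\phi^2r,dM\rangle+O(\delta_N)\,dt . \tag{17}$$

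By (16) and Lemma 4, $\langle J_N,\nabla r\rangle\le-c\|\nabla r\|^2+C$. Independence of the initial positions gives $\mathbb E\|r(0)-S*p_0\|^2\le C/(Nh^n)$, so $r(0)\to p_0$ in mean square. Taking $\phi=1$ in (17), we obtain $\sup_{t\le T}\mathbb E\|r(t)\|^2\le C$. By Doob's inequality, $M$ and the stochastic integral in (17) tend to zero in probability, uniformly on $[0,T]$.

Given any sequence $N\to\infty$, pass to a subsequence along which these convergences, and that of $r(0)$, hold almost surely. We arrange this for all $\phi$ in a countable set of smooth functions that contains $1$ and is dense in $C(\mathbb T)$. Fix a sample point at which they hold. It suffices to show that every subsequence of $\hat p$ has a further subsequence converging to a trajectory in $C([0,T];L^2)$. The remaining argument is deterministic.

*Step 2: compactness.* By (17), uniformly for $0\le t'\le t\le T$,

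$$\|r(t)\|^2+c\int_{t'}^t\|\nabla r\|^2\le\|r(t')\|^2+C(t-t')+o(1). \tag{18}$$

Thus $r$ is bounded in $L^\infty(0,T;L^2)\cap L^2(0,T;H^1)$, and $J_N$ is bounded in space-time $L^2$. The functions $r-M$ are equicontinuous in time with values in $H^{-1}$. By the Arzelà–Ascoli theorem and interpolation, a subsequence satisfies

$$r\to p\ \text{ in }C([0,T];H^{-1})\cap L^2(0,T;L^2),\qquad \nabla r\rightharpoonup\nabla p,\qquad J_N\rightharpoonup J .$$

We may also assume that $r(t)\to p(t)$ in $L^2$ for almost every $t$. The limit has flux $J$ on $\mathbb T$, so $p\in C([0,T];L^2)$, and $p(0)=p_0$.

If $t_N\to t$, then $r(t_N)\rightharpoonup p(t)$ in $L^2$. Apply (18) from a time $t'<t$ of strong convergence and let $t'\uparrow t$. If $t=0$, use $t'=0$. This gives $\limsup\|r(t_N)\|\le\|p(t)\|$, so $r(t_N)\to p(t)$ strongly. Hence $r\to p$ and $\hat p=S*r\to p$ in $C([0,T];L^2)$. In particular, $\alpha_N\to\alpha[t,p]$ uniformly.

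*Step 3: the flux where $p>0$.* By Lemma 4, $Q-P\alpha_N\to0$ in operator norm, and $A^*(\alpha_N\nabla p^*)-Q\nabla p^*\to0$ in $L^2$. With $o(1)$ understood in space-time $L^2$, (16) becomes

$$J_N=-\alpha_N\nabla(r-p^*)+(I-P)F_N+o(1),\qquad F_N=\alpha_N\nabla(r-p^*)-\sigma\nabla r .$$

The fields $F_N$ are bounded in space-time $L^2$. For smooth $\phi(x,t)$, the identity $Pr=r$ and Lemma 4(ii) give

$$(I-P)(\phi p)=(I-P)\big(\phi(p-r)\big)+(\phi P-P\phi)r\longrightarrow0$$

strongly in space-time $L^2$. Since $P$ is self-adjoint, it follows that $\iint\phi\,p\,(J+\alpha\nabla\Phi)=0$ for every such $\phi$. This is the first condition in (5).

*Step 4: the flux in the vacuum.* Let $\phi$ belong to the countable set of Step 1. Commuting $\phi$ through (16) by Lemma 4 gives

$$\phi J_N=-L(\phi\nabla r)+Q(\phi\nabla p^*)+o(1).$$

Below, integrals are over $\mathbb T\times(t_1,t_2)$. The bounds $cI\le L\le CI$ and Young's inequality imply

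$$c\iint\phi^2|J_N|^2\le-\iint\phi^2J_N\cdot\nabla r+C\iint\phi^2|\nabla p^*|^2+o(1), \tag{19}$$

with $c$ and $C$ independent of $\phi$, $t_1$ and $t_2$. By (17),

$$2\iint\phi^2J_N\cdot\nabla r=\Big[\|\phi r\|^2\Big]_{t_1}^{t_2}-2\iint r\,J_N\cdot\nabla(\phi^2)+o(1).$$

Each term on the right converges by Step 2. The chain rule for $p$ identifies the limit as $2\iint\phi^2J\cdot\nabla p$. Using weak lower semicontinuity in (19), and then varying $\phi$, $t_1$ and $t_2$, we obtain

$$c|J|^2\le-J\cdot\nabla p+C|\nabla p^*|^2\qquad\text{a.e.}$$

Since $\nabla p=0$ almost everywhere in the vacuum, this gives the second condition in (5).

Finally, $p$ is $G$-invariant and $J(gx)=gJ(x)$. Testing with the even extensions of functions in $H^1(\omega)$ shows that $p|_\omega$ has flux $J|_\omega$. It is density-valued, being a limit of densities. Hence it is a trajectory. ∎

## References

[1] T. Zheng, Q. Han, and H. Lin, "Transporting robotic swarms via mean-field feedback control," arXiv:2006.11462, 2020.

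[2] K. Elamvazhuthi, H. Kuiper, M. Kawski, and S. Berman, "Bilinear controllability of a class of advection–diffusion–reaction systems," *IEEE Trans. Automat. Control*, vol. 64, no. 6, 2019.

[3] T. Zheng, Q. Han, and H. Lin, "Feedback interconnected mean-field density estimation and control," arXiv:2106.00899, 2021.

[4] K. Elamvazhuthi and S. Berman, "Density stabilization strategies for nonholonomic agents on compact manifolds," arXiv:2308.15755, 2023.

[5] D. Kalise, L. M. Moschen, and G. A. Pavliotis, "Mean-field feedback control on N-agent swarms: long-time local stabilization guarantees," arXiv:2612.45336.

[6] U. Eren and B. Açıkmeşe, "Velocity field generation for density control of swarms using heat equation and smoothing kernels," *IFAC-PapersOnLine*, vol. 50, no. 1, 2017.

[7] M. Emerick, S. P. Chhatoi, and B. Bamieh, "On distributed control of continuum swarms: Local controllers as differential operators," arXiv:2604.25187, 2026.

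[8] P. Degond and F.-J. Mustieles, "A deterministic approximation of diffusion equations using particles," *SIAM J. Sci. Statist. Comput.*, vol. 11, 1990.

[9] A. Agazzi, G. Bruno, F. Pasqualotto, and P. Rigollet, "Quantitative diffusive limits for singular nonlocal transport," arXiv:2609.11837, 2026.

[10] M. J. Ward and J. B. Keller, "Strong localized perturbations of eigenvalue problems," *SIAM J. Appl. Math.*, vol. 53, 1993.

[11] G. Gilardi, "A new approach to evolution free boundary problems," *Comm. Partial Differential Equations*, vol. 4, 1979.

[12] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, vol. 80, 1958.

[13] J. Moser, "A Harnack inequality for parabolic differential equations," *Comm. Pure Appl. Math.*, vol. 17, 1964.

[14] K. Oelschläger, "A law of large numbers for moderately interacting diffusion processes," *Z. Wahrsch. Verw. Gebiete*, vol. 69, 1985.

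[15] F. Murat and L. Tartar, "H-convergence," in *Topics in the Mathematical Modelling of Composite Materials*. Birkhäuser, 1997.

[16] P. Hajłasz, "Sobolev inequalities, truncation method, and John domains," in *Papers on Analysis*, Rep. Univ. Jyväskylä Dep. Math. Stat., vol. 83, 2001.

[17] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[18] G. M. Lieberman, *Second Order Parabolic Differential Equations*. World Scientific, 1996.
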